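# Sharp gradient growth for an inertial forward–backward algorithm in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kankam, Cholamjiak, and Cholamjiak proposed an inertial algorithm for minimizing a sum $f+g$ of convex functions on a Hilbert space. It combines a forward–backward step, with a linesearch stepsize $\alpha_n$, and a Tseng step, with a self-adaptive stepsize $\mu_n$. They stated weak convergence for $\inf\alpha_n>0$ and summable inertial parameters. We determine how fast $\nabla f$ may grow for this conclusion to hold. Suppose that a minimizer exists, that the Fréchet gradient $\nabla f$ is bounded on bounded sets, and that the upper limit of the inertial parameters is below an explicit positive constant. If $\inf\alpha_n>0$, the iterates converge weakly whenever
$$\|\nabla f(k)\|=O\big(\|k\|^{5-\kappa/(\log\log\|k\|)^2}\big)\quad\text{for some }\kappa>\tfrac94\log^23 .$$
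For $\kappa=\frac94\log^23$ they can tend to infinity, even for a smooth function on $\mathbb R^2$. More generally, under the weaker condition $\alpha_n\ge\alpha\mu_n^s$ with $\alpha>0$ and $0\le s<1$, the critical exponent is $1+(1+\sqrt{1-s})^2$, and we again find the exact second-order constant.

**Keywords:** forward–backward algorithm, Tseng's method, inertial technique, self-adaptive stepsize, growth condition

**MSC 2020:** 65K05, 90C25, 47H05

## 1 Introduction and preliminaries

Let $H$ be a real Hilbert space. We study the problem
$$\min\{F(k):=f(k)+g(k):k\in H\},\tag{1.1}$$
where $f:H\to\mathbb R$ is convex and Fréchet differentiable and $g:H\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex. Its solution set is denoted by $\Omega$ and its optimal value by $F_*$. The basic method for (1.1) is the forward–backward iteration [1]
$$k^{n+1}=\operatorname{prox}_{\alpha_ng}(k^n-\alpha_n\nabla f(k^n)),$$
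where $p=\operatorname{prox}_{tg}(k)$ means that $(k-p)/t\in\partial g(p)$.

In 2000, Tseng [2] added a second forward step:
$$r^n=\operatorname{prox}_{\mu_ng}(k^n-\mu_n\nabla f(k^n)),\qquad k^{n+1}=r^n+\mu_n(\nabla f(k^n)-\nabla f(r^n)).$$
A common choice of stepsize, used for example by Yang and Liu [3], is
$$\mu_{n+1}=\min\Big\{\mu_n,\frac{\rho\|k^n-r^n\|}{\|\nabla f(k^n)-\nabla f(r^n)\|}\Big\},\qquad 0<\rho<1.\tag{1.2}$$
If $\nabla f$ is Lipschitz continuous, then $(\mu_n)$ has a positive limit, and the usual analysis rests on this fact.

In 2016, Bello Cruz and Nghia [4] chose $\alpha_n$ in the forward–backward iteration by backtracking until
$$\alpha_n\|\nabla f(k^{n+1})-\nabla f(k^n)\|\le\delta\|k^{n+1}-k^n\|.\tag{1.3}$$
They obtained weak convergence for gradients that are bounded and uniformly continuous on bounded sets. A recent linesearch method for continuous monotone operators is given in [5]. Locally Lipschitz problems can also be solved without a linesearch, by rules different from (1.2) [6–8]. The extragradient method in [9] treats generalized smoothness by adding a safeguard to the stepsize rule.

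Kankam, Cholamjiak, and Cholamjiak [10] combined an inertial step with parameter $\theta_n$, the linesearch (1.3), and a Tseng step with rule (1.2). Their Theorem 2.3 asserts weak convergence when $f$ is uniformly continuous on bounded sets, $\nabla f$ is bounded on bounded sets, and
$$\inf_n\alpha_n>0,\qquad\sum_n\theta_n<\infty.\tag{1.4}$$
The proof uses two further properties: uniform continuity of $\nabla f$ on all of $H$, and $\mu_n/\mu_{n+1}\to1$. Neither follows from the stated assumptions. The difficulty is that rule (1.2) reduces an excessive stepsize only after that step has been taken.

In this paper we find the range of validity of that theorem, for the same algorithm.

- If $\inf\alpha_n>0$, the critical growth exponent of $\nabla f$ is $5$ in every dimension at least two. We also determine the exact constant in a correction of order $(\log\log\|k\|)^{-2}$ to this exponent. In dimension one, no growth condition is needed.
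- We allow $\alpha_n\to0$, subject to $\alpha_n\ge\alpha\mu_n^s$ with $0\le s<1$, and find both constants for every such $s$.
- If $\nabla f$ is uniformly continuous on $H$, as in the proof in [10], no condition on $\alpha_n$ is needed.

In all the convergence statements, summability of $(\theta_n)$ is replaced by a bound on $\limsup\theta_n$. We do not claim that this bound is optimal. The main contribution is the growth thresholds, which to our knowledge have not appeared in the literature.

Several ideas come from earlier work. The one-step inequalities are those of [2,4,10]. The inertial estimate adapts the method of Alvarez and Attouch [11] (see also [12]) to nonmonotone parameters. Comparison with an earlier iterate instead of a minimizer is familiar from subgradient methods; see, e.g., [13]. The second-order constant comes from a discrete form of Kneser's oscillation criterion [14], and we prove the version needed here.

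We use the following facts from [15]. The gradient $\nabla f$ is norm continuous, and $\partial F=\nabla f+\partial g$ has a closed graph. The map $\operatorname{prox}_{tg}$ is nonexpansive, and $\operatorname{prox}_{tg}(y)$ converges in norm, as $t\downarrow0$, to the projection of $y$ onto $\overline{\operatorname{dom}g}$. Every $z\in\Omega$ satisfies $z=\operatorname{prox}_{tg}(z-t\nabla f(z))$ for all $t>0$. Finally, Opial's lemma states that $(k^n)$ converges weakly to a point of $\Omega\ne\emptyset$ if $\|k^n-z\|$ converges for each $z\in\Omega$ and all weak cluster points belong to $\Omega$.

We write $t^\pm=\max\{\pm t,0\}$. Logarithms are natural.

**Lemma 1.1.** *Let $\delta>0$, $y^j\to y$, $0<t_j\to0$, and $\hat y^j=\operatorname{prox}_{t_jg}(y^j-t_j\nabla f(y^j))$. If*
$$t_j\|\nabla f(\hat y^j)-\nabla f(y^j)\|>\delta\|\hat y^j-y^j\|\quad\text{for all }j,$$
*then $y\in\Omega$.*

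**Proof.** By the facts above, $(\hat y^j)$ converges in norm. The left side of the inequality therefore tends to zero, so $\hat y^j\to y$. Dividing by $t_j$ and using continuity of $\nabla f$, we get $\|\hat y^j-y^j\|/t_j\to0$. Hence the vectors
$$(y^j-\hat y^j)/t_j+\nabla f(\hat y^j)-\nabla f(y^j)\in\partial F(\hat y^j)$$
tend to zero, and $0\in\partial F(y)$. □

## 2 Main theorem

We first recall the algorithm of [10], writing $\beta$ for its backtracking factor.

**Algorithm 2.1.**

**Initialization:** Choose $\sigma,\mu_1>0$, $\beta,\rho\in(0,1)$, $\delta\in(0,\frac12)$, numbers $\theta_n\ge0$, and $k^0=k^1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** Put $x^n=k^n+\theta_n(k^n-k^{n-1})$.

**Step 2.** Put $p^n=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n))$, where $\alpha_n$ is the largest number in $\{\sigma,\sigma\beta,\sigma\beta^2,\dots\}$ for which
$$\alpha_n\|\nabla f(p^n)-\nabla f(x^n)\|\le\delta\|p^n-x^n\|.\tag{2.1}$$

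**Step 3.** Put $r^n=\operatorname{prox}_{\mu_ng}(p^n-\mu_n\nabla f(p^n))$.

**Step 4.** Put $k^{n+1}=r^n+\mu_n(\nabla f(p^n)-\nabla f(r^n))$ and
$$\mu_{n+1}=\min\Big\{\mu_n,\frac{\rho\|p^n-r^n\|}{\|\nabla f(p^n)-\nabla f(r^n)\|}\Big\},\tag{2.2}$$
with $\mu_{n+1}=\mu_n$ if the denominator vanishes.

**Remark 2.2.**

(1) The linesearch terminates. Otherwise Lemma 1.1 gives $x^n\in\Omega$, in which case the first trial is accepted.

(2) Set $\lambda_n=\mu_n\|\nabla f(p^n)-\nabla f(r^n)\|/\|p^n-r^n\|$, with $\lambda_n=0$ if $p^n=r^n$. Then $\|k^{n+1}-r^n\|=\lambda_n\|p^n-r^n\|$ and
$$0<\mu_{n+1}\le\mu_n,\qquad\lambda_n\mu_{n+1}\le\rho\mu_n.\tag{2.3}$$

We make two assumptions.

**(A1)** $\Omega\ne\emptyset$, and $\nabla f$ is bounded on bounded sets.

**(A2)** The number $\theta_\infty=\limsup_n\theta_n$ satisfies $\theta_\infty<1$ and
$$\theta_\infty(1+\theta_\infty)<c(\rho)(1-\theta_\infty)^2,\qquad\text{where }c(t)=\Big(\frac1{1-2\delta}+\frac{1+t}{1-t}\Big)^{-1}.$$

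Condition (A2) covers every sequence $\theta_n\to0$ and all sufficiently small constant parameters.

For $0\le s<1$, put
$$\nu=1-s,\qquad\omega=\sqrt{\nu},\qquad Q=(1+\omega)^2,\qquad T=1+\omega+\omega^2,$$
and define
$$q_s=1+Q,\qquad\kappa_s=\frac{T^2\log^2T}{4\omega},\qquad G_{s,\kappa}(R)=R^{\,q_s-\kappa/(\log\log R)^2}\quad(R\ge3).\tag{2.4}$$
Thus $q_0=5$ and $\kappa_0=\frac94\log^23$. The derivative of $u\mapsto\log G_{s,\kappa}(e^u)$ tends to $q_s\in(2,5]$. Hence there is $R_*\ge3$ such that
$$G_{s,\kappa}(R)\le G_{s,\kappa}(tR)\le t^6G_{s,\kappa}(R)\qquad(R\ge R_*,\ t\ge1).\tag{2.5}$$

**Theorem 2.3.** *Let* (A1) *and* (A2) *hold, together with one of the following conditions:*

(a) *for some $s\in[0,1)$, $\alpha>0$, and $\kappa>\kappa_s$, we have $\alpha_n\ge\alpha\mu_n^s$ for all $n$ and $\|\nabla f(k)\|=O(G_{s,\kappa}(\|k\|))$ as $\|k\|\to\infty$;*

(b) *$H=\mathbb R$ and $\inf_n\alpha_n>0$;*

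(c) *$(k^n)$ is bounded, or $\|\nabla f(k)\|=O(\|k\|)$ as $\|k\|\to\infty$.*

*Then the iterates $k^n$ of Algorithm* 2.1 *converge weakly to a point of $\Omega$, and $\sum_n\alpha_n(F(p^n)-F_*)<\infty$.*

**Proof.** The letter $C$ denotes positive constants that do not depend on the iteration index.

*Part 1. One iteration.* Let $w\in\operatorname{dom}g$, and put
$$a_n=\|x^n-p^n\|,\qquad b_n=(1+\lambda_n)\|p^n-r^n\|.$$
Then $\|k^{n+1}-x^n\|\le a_n+b_n$. By convexity,
$$g(w)\ge g(p^n)+\Big\langle\frac{x^n-p^n}{\alpha_n}-\nabla f(x^n),w-p^n\Big\rangle,$$
$$f(w)\ge f(p^n)+\langle\nabla f(p^n),x^n-p^n\rangle+\langle\nabla f(x^n),w-x^n\rangle.$$
Adding these and using (2.1), we get $\alpha_n(F(w)-F(p^n))\ge\langle x^n-p^n,w-p^n\rangle-\delta a_n^2$. Equivalently,
$$\|p^n-w\|^2\le\|x^n-w\|^2-(1-2\delta)a_n^2-2\alpha_n(F(p^n)-F(w)).\tag{2.6}$$
Next, $(p^n-k^{n+1})/\mu_n\in\partial F(r^n)$, and
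$$2\langle p^n-k^{n+1},r^n-w\rangle=\|p^n-w\|^2-\|k^{n+1}-w\|^2+\|k^{n+1}-r^n\|^2-\|p^n-r^n\|^2.$$
Therefore
$$\|k^{n+1}-w\|^2\le\|p^n-w\|^2-\frac{1-\lambda_n}{1+\lambda_n}b_n^2-2\mu_n(F(r^n)-F(w)).\tag{2.7}$$

By (A2), we can choose $\bar\theta\in(\theta_\infty,1)$ and $\bar\rho\in(\rho,1)$ such that, with $c=c(\bar\rho)$,
$$\gamma:=c(1-\bar\theta)-\frac{\bar\theta(1+\bar\theta)}{1-\bar\theta}>0.$$
Fix $n_0$ such that $\theta_n\le\bar\theta$ for $n\ge n_0$; from now on, $n\ge n_0$. Since $c<1-2\delta$, there is $\eta>0$ with $c(1+\eta)^2+\eta^2\le1-2\delta$.

Call $n$ *exceptional* if $\lambda_n>\bar\rho$ and $b_n>\eta a_n$. Put $e_n=2b_n^2$ for exceptional $n$, and $e_n=0$ otherwise. Then
$$c(a_n+b_n)^2\le(1-2\delta)a_n^2+\frac{1-\lambda_n}{1+\lambda_n}b_n^2+e_n.$$
For $\lambda_n\le\bar\rho$, this follows from the Cauchy–Schwarz inequality. For $b_n\le\eta a_n$, it follows from the choice of $\eta$, because the fraction is at least $-1$. For exceptional $n$, it follows from $c(a_n+b_n)^2\le c(0)(a_n+b_n)^2\le(1-2\delta)a_n^2+b_n^2$.

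Combining this with (2.6) and (2.7) gives
$$\|k^{n+1}-w\|^2\le\|x^n-w\|^2-c(a_n+b_n)^2-D_n(w)+e_n,\tag{2.8}$$
where $D_n(w)=2\alpha_n(F(p^n)-F(w))+2\mu_n(F(r^n)-F(w))$.

*Part 2. The inertial term.* Write $d_n=\|k^n-k^{n-1}\|$ and $\phi_n=\|k^n-w\|^2$, and set
$$W_n=\phi_n-\phi_{n-1}+\big(1+\bar\theta+c(1-\bar\theta)\big)d_n^2,\qquad E_n(w)=\phi_n+\frac{\bar\theta}{1-\bar\theta}W_n^+.$$
We have
$$\|x^n-w\|^2=\phi_n+\theta_n(\phi_n-\phi_{n-1})+\theta_n(1+\theta_n)d_n^2\le E_n(w),$$
$$\|k^{n+1}-x^n\|^2\ge(1-\theta_n)d_{n+1}^2-\theta_n(1-\theta_n)d_n^2.$$
Since $1+t+c(1-t)$ increases with $t$, inequality (2.8) yields
$$\phi_{n+1}-\phi_n\le\bar\theta W_n^+-c(1-\bar\theta)d_{n+1}^2-D_n(w)+e_n,$$
and hence
$$W_{n+1}^+\le\bar\theta W_n^++(1+\bar\theta)d_{n+1}^2+D_n(w)^-+e_n.$$
Adding $\bar\theta/(1-\bar\theta)$ times the second inequality to the first, we obtain
$$E_{n+1}(w)\le E_n(w)-\gamma d_{n+1}^2-D_n(w)^++\frac{D_n(w)^-+e_n}{1-\bar\theta}.\tag{2.9}$$

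*Part 3. The conclusion holds if $\sum e_n<\infty$.* Let $z\in\Omega$, so that $D_n(z)\ge0$. By (2.9), $E_n(z)$ converges, $\sum d_n^2<\infty$, and $\sum D_n(z)<\infty$. This proves the assertion about function values.

The sequence $(k^n)$ is bounded and $d_n\to0$, so $W_n\to0$ and $\|k^n-z\|$ converges. Also $\|k^{n+1}-x^n\|\to0$, and (2.8) gives $a_n+b_n\to0$.

Let $w^n$ be whichever of $p^n,r^n$ has the smaller value of $F$, and put $\tau_n=\alpha_n+\mu_n$. Then $D_n(w)\ge2\tau_n(F(w^n)-F(w))$. Since $\|k^{N+1}-w^N\|\le b_N$, we have $E_{N+1}(w^N)\to0$. Summing (2.9) with $w=w^N$, we find numbers $\varepsilon_N\to0$ such that
$$\|k^n-w^N\|^2\le\varepsilon_N+\frac2{1-\bar\theta}\sum_{i=N+1}^{n-1}\tau_i\big(F(w^N)-F(w^i)\big)^+\qquad(n>N).\tag{2.10}$$

Suppose first that $\liminf F(w^n)=F_*$. Given $\epsilon>0$ and a large $n$, let $N=N(n)$ be the last index below $n$ with $F(w^N)\le F_*+\epsilon$. Then $N(n)\to\infty$, and the sum in (2.10) vanishes. So every weak cluster point of $(k^n)$ lies in the closed convex set $\{F\le F_*+\epsilon\}$. As $\epsilon$ is arbitrary, Opial's lemma applies.

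Suppose next that $\liminf F(w^n)>F_*$. Then $\sum D_n(z)<\infty$ gives $\sum\tau_n<\infty$. There are a constant $C$ and infinitely many $N$ such that $F(w^N)-F(w^i)\le C$ for all $i>N$. Indeed, if the lower limit is finite, take a subsequence on which $F(w^N)$ is bounded. If it is infinite, take indices at which $F(w^N)=\min_{i\ge N}F(w^i)$.

Using these $N$ in (2.10), we see that $(k^n)$ is a Cauchy sequence. Thus $k^n$ and $x^n$ converge in norm to the same point. Since $\alpha_n\to0$, the trial stepsize $\alpha_n/\beta$ was rejected for all large $n$. By Lemma 1.1, the limit belongs to $\Omega$.

*Part 4. A reduction, and case* (c). It remains to prove $\sum e_n<\infty$. We may assume that there are infinitely many exceptional indices $n_1<n_2<\cdots$. Fix $z\in\Omega$ and $\bar R\ge\max\{3,\sqrt{E_{n_0}(z)}\}$, with $\bar R\ge R_*$ in case (a). Define $R_n>0$ by
$$R_n^2=\bar R^2+\frac1{1-\bar\theta}\sum_{i=n_0}^{n-1}e_i.$$
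We must show that $(R_n)$ is bounded. By Part 2 and (2.6),
$$\|p^n-z\|\le\|x^n-z\|\le R_n,\qquad a_n\le2R_n.$$
For exceptional $n$, we have $R_{n+1}\le R_n+Cb_n$ and
$$\mu_{n+1}\le(\rho/\bar\rho)\mu_n,\qquad b_n\le(1+1/\bar\rho)\,\mu_n\|\nabla f(p^n)-\nabla f(r^n)\|.\tag{2.11}$$
In particular, $\sum_j\mu_{n_j}<\infty$. It is therefore enough to prove
$$b_n\le C\mu_n^{1/2}R_n\quad\text{for all large exceptional }n.\tag{2.12}$$
Indeed, (2.12) gives $R_{n+1}^2\le(1+C\mu_n)R_n^2$ at these indices, while $R_{n+1}=R_n$ at nonexceptional ones.

Nonexpansiveness of the proximal map gives
$$\|r^n-z\|\le\|p^n-z\|+\mu_n\|\nabla f(p^n)-\nabla f(z)\|.$$
If $(k^n)$ is bounded, then so are $(x^n)$, $(p^n)$, and $(r^n)$, and (2.11) gives $b_n\le C\mu_n$. If $\nabla f$ has linear growth, then $\|r^n-z\|\le CR_n$, and (2.11) gives $b_n\le C\mu_nR_n$. This settles case (c).

*Part 5. The interaction of the two stepsizes, and case* (b). Assume $\alpha_n\ge\alpha\mu_n^s$, where $s=0$ in case (b). The vector
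$$v=(x^n-p^n)/\alpha_n+\nabla f(p^n)-\nabla f(x^n)$$
satisfies $v-\nabla f(p^n)\in\partial g(p^n)$ and $\|v\|\le(1+\delta)a_n/\alpha_n$. Thus $p^n=\operatorname{prox}_{\mu_ng}(p^n-\mu_n\nabla f(p^n)+\mu_nv)$, and so
$$\|p^n-r^n\|\le\mu_n\|v\|\le C\mu_n^\nu a_n.\tag{2.13}$$
For exceptional $n$, (2.3) gives $1+\lambda_n\le C\mu_n/\mu_{n+1}$. Hence
$$\eta a_n<b_n\le C(1+\lambda_n)\mu_n^\nu a_n\le C\frac{\mu_n^{1+\nu}}{\mu_{n+1}}a_n.$$
It follows that $a_n>0$ at these indices, that $\lambda_{n_j}\to\infty$, and that $\mu_n^{1+\nu}/\mu_{n+1}$ is bounded away from zero along them. Consequently, for exceptional $n$,
$$R_{n+1}\le R_n+Cb_n\le C\frac{\mu_n^{1+\nu}}{\mu_{n+1}}R_n.$$

Put $U_j=\log R_{n_j}>1$ and $Y_j=-\log(\mu_{n_j}R_{n_j})$. Since $R_{n_{j+1}}=R_{n_j+1}$ and $\mu_{n_{j+1}}\le\mu_{n_j+1}$, we obtain
$$Y_{j+1}\ge(1+\nu)Y_j+\nu U_j-C.\tag{2.14}$$
Now $U_j+Y_j=-\log\mu_{n_j}\to\infty$, so (2.14) shows that $Y_j\to\infty$. It then gives $Y_{j+1}\ge(1+\nu/2)Y_j$ for large $j$. Thus $1/Y_j$ tends to zero at least geometrically.

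In case (b), $\nu=1$, and (2.13) gives $|p^{n_j}-r^{n_j}|\le C\exp(-Y_j)\to0$. Suppose that $p^n>z$ and $r^n>z$. Monotonicity of $\partial g$ and $f'$ gives
$$(p^n-r^n)/\mu_n\ge f'(p^n)-f'(z)\ge0.$$
Hence $z<r^n\le p^n$ and $0\le f'(p^n)-f'(r^n)\le(p^n-r^n)/\mu_n$, so $\lambda_n\le1$. The same holds if both points are smaller than $z$.

Since $\lambda_{n_j}\to\infty$, the point $z$ lies between $p^{n_j}$ and $r^{n_j}$ for large $j$. These two sequences are therefore bounded, and (2.11) gives (2.12). This settles case (b).

*Part 6. Case* (a). By (2.13), $\|p^n\|+\|r^n\|\le CR_n$. From (A1), (2.5), and (2.11), we get
$$b_n\le C\mu_nG_{s,\kappa}(R_n)\quad\text{for exceptional }n.\tag{2.15}$$
With $\epsilon_j=\kappa/\log^2U_j$, this implies
$$U_{j+1}\le\max\{U_j,\ (Q-\epsilon_j)U_j-Y_j\}+C.\tag{2.16}$$
For large $j$, put $y_j=U_j/Y_j>0$. The function
$$\Psi(y)=\frac{\max\{y,Qy-1\}}{1+\nu+\nu y}\qquad(y\ge0)$$
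is continuous, increasing, and bounded. Dividing (2.16) by (2.14), we therefore find
$$y_{j+1}\le\frac{\max\{y_j,(Q-\epsilon_j)y_j-1\}}{1+\nu+\nu y_j}+\frac C{Y_j}\le\Psi(y_j)+\frac C{Y_j}.\tag{2.17}$$
The identity
$$y(1+\nu+\nu y)-(Qy-1)=(\omega y-1)^2\tag{2.18}$$
shows that $\Psi(y)<y$ unless $y\in\{0,1/\omega\}$. By (2.17), $L=\limsup y_j$ is finite and $L\le\Psi(L)$. Hence $L\in\{0,1/\omega\}$.

We claim that $y_j\not\to1/\omega$. Suppose otherwise. Then $U_j\to\infty$ and $\epsilon_j\to0$. Since $Q-\omega=T>1$, the second entry of the maximum in (2.16) is the larger one for large $j$, and $\limsup U_{j+1}/U_j\le T$. Consequently,
$$\liminf_{j\to\infty} j^2\epsilon_j\ge\kappa/\log^2T.$$
For $\zeta_j=\omega y_j-1\to0$, relations (2.17) and (2.18) give
$$\zeta_{j+1}\le\zeta_j-\frac{\omega\zeta_j^2+\epsilon_j(1+\zeta_j)}{T+\omega\zeta_j}+\frac C{Y_j}.$$
Because $\kappa>\kappa_s$, we can choose $0<A<\omega/T$ and $0<B<\kappa/(T\log^2T)$ with $AB>\frac14$. As $1/Y_j=o(j^{-2})$, we have for all large $j$
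$$\zeta_{j+1}\le\zeta_j-A\zeta_j^2-B/j^2.$$
So $\zeta_j$ eventually decreases to zero, and in particular it is eventually positive. On the other hand, the inequality $A\zeta_j^2\ge\zeta_j/j-1/(4Aj^2)$ gives
$$j\zeta_{j+1}\le(j-1)\zeta_j-\Big(B-\frac1{4A}\Big)\frac1j.$$
This forces $j\zeta_{j+1}\to-\infty$, a contradiction. The claim follows.

Since $L\le1/\omega$, there is now $\bar y\in(0,1/\omega)$ such that $y_j\le\bar y$ infinitely often. As $\Psi(\bar y)<\bar y$, inequality (2.17) shows that $y_j\le\bar y$ implies $y_{j+1}\le\bar y$ for large $j$. Thus $L\le\bar y$, and so $L=0$. For large $j$ and $n=n_j$, (2.15) finally gives
$$\frac{b_n}{\mu_n^{1/2}R_n}\le C\mu_n^{1/2}R_n^Q=C\exp\Big(QU_j-\frac{U_j+Y_j}2\Big)\le C.$$
This is (2.12), and the proof is complete. □

**Remark 2.4.** Let (A1) and (A2) hold.

(1) Case (a) covers $\|\nabla f(k)\|=O(\|k\|^q)$ for every $q<q_s$. For $s=0$, this includes the losses $\|Mk-y\|_p^p$ on $\mathbb R^d$ with $1<p<6$. For $s=0$, the theorem also gives $\min_{i\le n}F(p^i)-F_*=o(1/n)$.

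(2) A map that is uniformly continuous on $H$ has at most linear growth. Thus, under the continuity assumption used in the proof in [10], case (c) removes the first condition in (1.4) and weakens the second to (A2).

(3) Suppose that $\nabla f$ is Lipschitz on bounded sets and satisfies the growth bound in (a) with $s=0$. Then $(k^n)$ converges weakly if and only if $\inf\alpha_n>0$. For the necessity, a weakly convergent sequence is bounded, so all $x^n$ and all linesearch trial points lie in one ball. If $L_0>0$ is a Lipschitz constant of $\nabla f$ on that ball, then $\alpha_n\ge\min\{\sigma,\beta\delta/L_0\}$.

(4) The proof uses (2.2) only through (2.3). For $0<s<1$, it therefore remains valid if $\mu_n$ is replaced by $\min\{\mu_n,\alpha_n^{1/s}\}$ just before Step 3. This enforces $\alpha_n\ge\mu_n^s$. Since $q_s\to5$ as $s\to0$, any given growth order $q<5$ can be handled in this way, with no hypothesis on the computed stepsizes.

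## 3 Counterexamples at the critical growth

We now show that the condition $\kappa>\kappa_s$ cannot be relaxed, whatever the parameters of the algorithm.

**Theorem 3.1.** *Let $s\in[0,1)$, let $\sigma,\mu_1,\beta,\rho,\delta$ be as in Algorithm* 2.1, *and let $(\theta_n)\subset[0,1]$. There are a convex function $f\in C^\infty(\mathbb R^2)$ that attains its minimum and satisfies*
$$\|\nabla f(k)\|=O(G_{s,\kappa_s}(\|k\|))\quad\text{as }\|k\|\to\infty,$$
*and a starting point, such that Algorithm* 2.1 *with $g=0$ gives*
$$\alpha_n\ge\beta\sigma(\mu_n/\mu_1)^s\ \text{ for all }n,\qquad\|k^n\|\to\infty.$$
*If $s=0$, then $\alpha_n=\sigma$ for all $n$.*

**Proof.** We first choose the scales, then define the intended iterates, and finally construct $f$. Put
$$\varepsilon=\frac{\mu_1^s}{8(\sigma+\mu_1)},\qquad C_1=\frac1\nu\Big(\log\frac2{\rho\varepsilon}\Big)^+,\qquad C_0=\max\Big\{\log64,\ \log\frac8\varepsilon,\ C_1+|\log\mu_1|\Big\}.$$

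*Part 1. The scales.* We construct sequences $(u_n)$ and $(Z_n)$ such that, for all $n\ge1$,
$$Z_{n+1}=(1+\nu)Z_n+\nu u_n,\tag{3.1}$$
$$\min\{u_n,Z_n,u_{n+1}-u_n\}\ge C_0,\qquad u_{n+2}-u_{n+1}\ge\nu(u_n+Z_n)+C_0,\tag{3.2}$$
$$u_{n+1}+Z_n\le(Q-\kappa_s/\log^2u_n)\,u_n.\tag{3.3}$$
It suffices to obtain these relations for large $n$ and then shift the index.

Take $Z_n=T^n(\sqrt n-1)$, and define $u_n$ by (3.1). Since $T-1-\nu=\omega$,
$$u_n=\omega^{-1}T^n(\sqrt n-1)(1+O(1/n)).$$
So $u_{n+1}/u_n\to T$ and $Z_n/u_n\to\omega$. This gives (3.2) for large $n$, because $T(T-1)=T\omega(1+\omega)>\nu(1+\omega)$.

The identities $Q+1+\nu=2T$ and $Q(1+\nu)+\nu=T^2$ give
$$\nu(Qu_n-u_{n+1}-Z_n)=-(Z_{n+2}-2TZ_{n+1}+T^2Z_n)=\tfrac14T^{n+2}n^{-3/2}(1+O(1/n)).$$
For large $n$ we have $u_n\ge T^n$, and therefore
$$\frac{Qu_n-u_{n+1}-Z_n}{u_n}=\frac{T^2}{4\omega n^2}\big(1+n^{-1/2}+O(1/n)\big)\ge\frac{\kappa_s}{(n\log T)^2}\ge\frac{\kappa_s}{\log^2u_n}.$$
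This is (3.3). After shifting the index, put $R_n=\exp u_n$, so that $R_{n+1}\ge64R_n$.

*Part 2. The iterates.* Let
$$\mathbf e=(1,0),\qquad h^n=\tfrac12\big(1,(-1)^n\sqrt3\big),\qquad l_n(y)=-\langle h^{n+1},y\rangle.$$
The vectors $\mathbf e$ and $h^n$ have norm one, $\langle\mathbf e,h^n\rangle=\frac12$, and $\langle h^n,h^{n+1}\rangle=-\frac12$. Let $B_n$ be the closed ball with center $R_nh^n$ and radius $R_n/4$. For $y\in B_n$,
$$\langle\mathbf e,y\rangle,\ l_n(y)\in[R_n/4,\,3R_n/4],\qquad l_{n+1}(y)<0,\qquad\|y\|\le2R_n.\tag{3.4}$$

Start with $k^0=k^1=R_1h^1$. At stage $n$, let $\alpha_n$ be the largest number in $\{\sigma,\sigma\beta,\dots\}$ not exceeding $\sigma(\mu_n/\mu_1)^s$. Define
$$V_n=\varepsilon R_n\mu_n^{-s},\qquad K_n=\frac{R_{n+1}}{(1+\theta_{n+1})\mu_n},\qquad S_n=\sum_{\substack{1\le i<n\\ n-i\text{ even}}}K_i,\qquad v^n=V_n\mathbf e-S_nh^{n+1},$$
and
$$\begin{gathered}x^n=k^n+\theta_n(k^n-k^{n-1}),\qquad p^n=x^n-\alpha_nv^n,\qquad r^n=p^n-\mu_nv^n,\\ k^{n+1}=r^n+\mu_nK_nh^{n+1},\qquad\mu_{n+1}=\rho\mu_n\|v^n\|/K_n.\end{gathered}\tag{3.5}$$
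We prove by induction that $0<\mu_n\le\dots\le\mu_1$ and
$$-\log(\mu_nR_n)\le Z_n-C_1,\qquad\|x^n-R_nh^n\|\le R_n/8,\qquad\|k^n\|\le2R_n.\tag{3.6}$$
These statements hold for $n=1$ by the choice of $C_0$. Assume that they hold up to $n$. The choice of $\varepsilon$ gives
$$(\alpha_n+\mu_n)V_n\le R_n/8,\qquad K_n\ge\frac{R_{n+1}}{2\mu_n}\ge4V_n.\tag{3.7}$$
Also $K_{i+1}\ge2K_i$ for $i<n$. We have $S_1=S_2=0$, while for $n\ge3$, (3.2) and (3.6) give
$$\frac{S_n}{V_n}\le\frac{2K_{n-2}}{V_n}\le\frac{2R_{n-1}}{\varepsilon R_n}\mu_{n-2}^{-\nu}\le\frac2\varepsilon\exp\big(u_{n-1}-u_n+\nu(u_{n-2}+Z_{n-2})\big)\le\frac14.$$
Since $\|v^n\|^2=V_n^2-V_nS_n+S_n^2$, it follows that
$$V_n/2\le\|v^n\|\le V_n,\qquad\langle v^n,h^{n+1}\rangle\ge V_n/4.\tag{3.8}$$
Thus $0<\mu_{n+1}<\mu_n$, and the segment $[x^n,r^n]$ lies in $B_n$.

Next, (3.5) and (3.8) give $\mu_{n+1}R_{n+1}\ge\frac12\rho\varepsilon\mu_n^{1+\nu}R_n$. By (3.1),
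$$-\log(\mu_{n+1}R_{n+1})\le(1+\nu)(Z_n-C_1)+\nu u_n+\nu C_1=Z_{n+1}-C_1.$$
Finally,
$$x^{n+1}-R_{n+1}h^{n+1}=(1+\theta_{n+1})r^n-\theta_{n+1}k^n$$
has norm at most $6R_n\le R_{n+1}/8$, and
$$R_{n+1}/2-2R_n\le\|k^{n+1}\|\le R_{n+1}+2R_n\le2R_{n+1}.$$
This completes the induction and shows that $\|k^n\|\to\infty$.

*Part 3. The function.* Put $t_n=\min\{\alpha_n+\mu_n,\alpha_n/\beta\}>\alpha_n$. By (3.4) and (3.8),
$$R_n/4\le l_n(x^n)<l_n(p^n)<l_n(x^n-t_nv^n)\le l_n(r^n)\le3R_n/4.$$
The sequence $(V_n)$ is increasing; set $V_0=0$. By integrating smooth nondecreasing functions, we obtain convex $C^\infty$ functions $\chi_n,\psi_n:\mathbb R\to[0,\infty)$ such that

- $\chi_n=0$ on $(-\infty,R_n/8]$ and $\chi_n'=V_n-V_{n-1}$ on $[R_n/4,\infty)$;
- $\psi_n=0$ on $(-\infty,l_n(p^n)]$ and $\psi_n'=K_n$ on $[l_n(x^n-t_nv^n),\infty)$.

Define
$$f(y)=\sum_{n\ge1}\big[\chi_n(\langle\mathbf e,y\rangle)+\psi_n(l_n(y))\big].$$
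The $n$th term vanishes for $\|y\|\le R_n/8$, so the sum is locally finite. Hence $f$ is convex and smooth, and $f\ge0=f(0)$.

Let $y\in B_n$. By (3.4), the terms with index $i>n$ vanish near $y$, and the slopes of $\chi_1,\dots,\chi_n$ add up to $V_n$. For $i<n$, the slope $\psi_i'(l_i(y))$ is $K_i$ if $n-i$ is even and zero otherwise. Thus $\nabla f(y)=v^n-\psi_n'(l_n(y))h^{n+1}$. In particular,
$$\nabla f(x^n)=\nabla f(p^n)=v^n,\qquad\nabla f(r^n)=\nabla f(x^n-t_nv^n)=v^n-K_nh^{n+1}.\tag{3.9}$$

The stepsize $\alpha_n$ passes test (2.1), whose left side is zero. Every larger trial stepsize $t$ satisfies $t\ge t_n$. By monotonicity of $\nabla f$ and (3.7)–(3.9),
$$\langle v^n-\nabla f(x^n-tv^n),v^n\rangle\ge K_n\langle h^{n+1},v^n\rangle\ge V_n^2\ge\|v^n\|^2.$$
So $\|\nabla f(x^n-tv^n)-\nabla f(x^n)\|>\delta\|v^n\|$, and this trial is rejected. The linesearch therefore returns $\alpha_n$. By (3.9), Steps 3 and 4 also agree with (3.5). Hence our sequences are those generated by Algorithm 2.1, and the assertions about $\alpha_n$ follow from its definition.

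It remains to check the growth. By (3.6) and (3.3),
$$\log K_n\le u_{n+1}+u_n+Z_n\le\log G_{s,\kappa_s}(R_n).$$
For large $\|y\|$, let $n$ be the largest index with $R_n\le8\|y\|$. Using (2.5), we conclude that
$$\|\nabla f(y)\|\le V_n+\sum_{i\le n}K_i\le3K_n\le3\cdot8^6\,G_{s,\kappa_s}(\|y\|).\qquad□$$

**Remark 3.2.**

(1) Composing $f$ with the orthogonal projection onto a plane gives the same example in every Hilbert space of dimension at least two. For $s=0$, Theorem 2.3(b) shows that no such example exists in dimension one under (A2).

(2) With $s=0$ and $\theta_n=1/n^2$, the example satisfies all the stated hypotheses of [10, Theorem 2.3], and its gradient is even Lipschitz on bounded sets. That theorem therefore needs an additional assumption, such as the growth bound in Theorem 2.3(a).

(3) Since $q_s\to2$ as $s\to1$, no growth bound $O(\|k\|^q)$ with $q>2$ guarantees convergence of Algorithm 2.1 without a condition on the stepsizes.

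## 4 Conclusion

We have determined the gradient growth that the inertial forward–backward algorithm of [10] tolerates. Under (A1), (A2), and $\alpha_n\ge\alpha\mu_n^s$ with $0\le s<1$, the bound $\|\nabla f(k)\|=O(G_{s,\kappa}(\|k\|))$ guarantees weak convergence in dimension at least two exactly when $\kappa>\kappa_s$. For the stepsize hypothesis of [10], the critical exponent is $5$ and the second-order constant is $\frac94\log^23$. The convergence theorem requires neither uniform continuity of the gradient nor summable inertial parameters.
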